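# Weibull or not Weibull: does the unit decide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein–Laplace goodness-of-fit test for the Weibull distribution of Ebner, Fischer, Henze and Mayer is not scale invariant. We ask whether its verdict on a given sample can be dictated by the unit of measurement or, equivalently, by the tuning parameter. For large Weibull samples this is possible if and only if the shape $k$ is at most $2$. For each $k$ we derive the limit distribution of the smallest bootstrap $p$-value over all units. Its order is $1/(\log n\sqrt{\log\log n})$ for $k<2$, $1/(\log\log n\,\log\log\log n)$ for $k=2$, and $1$ for $k>2$. Under fixed alternatives a second threshold appears at $k=1$. Calibrating the smallest $p$-value gives a consistent, scale invariant test without a tuning parameter. This test has nontrivial power against contiguous alternatives if and only if $k>2$.

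*MSC 2020:* Primary 62G10; Secondary 60G70, 62F40.
*Key words and phrases:* Goodness-of-fit; Weibull distribution; tuning parameter; parametric bootstrap; extremes of Hilbert-space valued Gaussian processes.

## 1 Introduction

Lifetimes may be recorded in hours or in years, and failure stresses in GPa or in MPa. Whether they follow a Weibull law $W(\lambda,k)$, with distribution function $1-\exp(-(x/\lambda)^k)$, does not depend on this choice. Given i.i.d. copies $X_1,\dots,X_n$ of a positive random variable $X$, we consider the hypothesis
$$H_0:\ \mathbb P^X\in\{W(\lambda,k):\lambda,k>0\}.$$

Ebner, Fischer, Henze and Mayer [9, Theorem 1] proved that, if $\mathbb EX^k<\infty$, then $X$ has the law $W(\lambda,k)$ exactly when
$$\mathbb E\Big[\frac{k(X/\lambda)^k-k+1}{X}\big(1-e^{-tX}\big)-te^{-tX}\Big]=0\qquad\text{for all }t>0.\tag{1}$$
With the maximum likelihood estimator $\widehat\theta_n=(\widehat\lambda_n,\widehat k_n)$, their statistic is $T_n=\int_0^\infty V_n(t)^2w(t)\,dt$, where
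$$V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\Big[\frac{\widehat k_n(X_j/\widehat\lambda_n)^{\widehat k_n}-\widehat k_n+1}{X_j}\big(1-e^{-tX_j}\big)-te^{-tX_j}\Big].$$
We assume that $w:[0,\infty)\to(0,\infty)$ is bounded and continuous with $\int(1+t^4)w(t)\,dt<\infty$, and we put $\bar w=\int w(t)\,dt$. This covers the weights $e^{-at}$ and $e^{-at^2}$ used in [9].

Unlike $H_0$, the statistic depends on the unit. For the data $cX_1,\dots,cX_n$, the statistic and its parametric bootstrap $p$-value are
$$T_n(c)=c^{-2}\int_0^\infty V_n(ct)^2w(t)\,dt,\qquad p_n(c)=\mathbb P^*\big(T_n^*(c)\ge T_n(c)\big).$$
Here $T_n^*(c)$ is computed, with re-estimation, from a sample of size $n$ from $W(\widehat\lambda_n,\widehat k_n)$. For each fixed $c$, the test is asymptotically valid and consistent [9]. We ask what the whole curve $c\mapsto p_n(c)$ looks like for a single sample. Can any verdict be obtained by a suitable choice of the unit?

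**Theorem 1.** *Let $X$ have the law $W(\lambda,k)$.*

*(a) If $k\le2$, then $\mathbb P(p_n(c)\in I\text{ for some }c>0)\to1$ for each nonempty open interval $I\subset(0,1)$.*

*(b) If $k>2$, then $M_n:=\inf_{c>0}p_n(c)$ is bounded away from zero in probability.*

**Remark 2.** For $w(t)=e^{-at}$, the number $p_n(c)$ is the $p$-value of the original data with tuning parameter $a/c$. For $w(t)=e^{-at^2}$, the parameter is $a/c^2$. Hence $M_n$ is also the smallest $p$-value over all $a>0$, and our results bear on the data-driven choice of $a$ left open in [9, Section 5].

Data-driven tuning over a finite set of candidates has been studied for weighted $L^2$-statistics, see [2, 17], and for kernel Stein tests, see [15]. For limits in the tuning parameter at fixed $n$, see [4], and for a recent Stein–Laplace test of the Pareto law, see [6]. We know of no limit theorem for the smallest $p$-value of such a test over the entire range of its tuning parameter.

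The closest results concern scalar processes. The minimum $p$-value statistic of Berk and Jones [5] for a simple hypothesis has an exponential limit at rate $\log n\log\log n$, see [10, 13]. Extremes over an unbounded scale parameter occur in gamma mixtures [12], and unbounded parameter sets can destroy local power in mixture models [3]. In our problem the process is Hilbert-space valued, and its bootstrap distribution must also be controlled in units where no Gaussian approximation holds. The value $k=2$ is familiar from Smith [16]: $V_n(\infty)$ is the score statistic for the threshold of a three-parameter Weibull model, which is regular precisely for $k>2$.

Section 2 gives the limit law of $M_n$, the behavior under alternatives, and a test based on $M_n$. Section 3 treats examples, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 Asymptotic Theory

To cover the bootstrap, we consider a triangular array of row-wise i.i.d. variables with law $W(\lambda_n,k_n)$, where
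$$\theta_n=(\lambda_n,k_n)=(\lambda_0,k_0)+O(n^{-1/2}),\qquad\lambda_0,k_0>0.$$
We call such sequences $\theta_n$ *admissible*.

### 2.1 An integral operator

Put $g(y)=(1-e^{-y})/y$ and $\varphi(y)=-yg'(y)=g(y)-e^{-y}>0$. For $k_0<2$, let $A$ be the operator on $L^2(\mathbb R)$ with kernel
$$A(u,v)=k_0e^{k_0(u+v)/2}\int_0^\infty\varphi(te^u)\varphi(te^v)\,t^2w(t)\,dt.$$
It is positive semidefinite and of trace class, with eigenvalues $\eta_1\ge\eta_2\ge\dots$. The kernel is strictly positive, so $\eta_1>\eta_2$ by Jentzsch's theorem. The normalized leading eigenfunction $e_1$ is smooth with square integrable derivatives, see (10) below. We define
$$\rho=\int e_1'(u)^2\,du-\frac1{\eta_1}\iint A(u,v)e_1'(u)e_1'(v)\,du\,dv.$$
Since $e_1'$ is nonzero and orthogonal to $e_1$, we have $\rho>0$.

### 2.2 Limit distribution under $H_0$

Let $X$ have the law $W(\lambda_0,k_0)$. Write $\tilde h(t,X)$ for the residual of the integrand of (1) after $L^2$-projection on the two likelihood scores. Let $\mathcal W$ be the continuous centered Gaussian process with covariance $\mathbb E[\tilde h(s,X)\tilde h(t,X)]$. Put
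$$Q_c(u)=\mathbb P\Big(\int\mathcal W(ct)^2w(t)\,dt\ge u\Big),\qquad\mathcal M(f)=\inf_{c>0}Q_c\Big(\int f(ct)^2w(t)\,dt\Big).$$

**Theorem 3.** *Let $\theta_n$ be admissible.*

*(a) If $k_0<2$, then $\nu_nM_n\xrightarrow{D}\mathrm{Exp}(1)$, where*
$$\nu_n=\frac1{k_0}\sqrt{\frac\rho\pi}\,\log n\,\sqrt{\log\log n}.$$

*(b) If $k_0=2$, then $\nu_nM_n\xrightarrow{D}\mathrm{Exp}(1)$, where $\nu_n=\log\log n\,\log\log\log n$.*

*(c) If $k_0>2$, then $M_n\xrightarrow{D}\mathcal M(\mathcal W)$. The limit has a continuous distribution on $(0,1)$.*

In the Rayleigh case (b), neither the limit nor the normalization depends on $w$.

### 2.3 Behavior under contiguous alternatives

Let the observations in the $n$th row have density $f(x)(1+\kappa(x)/\sqrt n)$. Here $f$ is the density of $W(\lambda_0,k_0)$, and $\kappa$ is bounded and measurable with $\int\kappa f=0$. Put $\zeta(t)=\int\tilde h(t,x)\kappa(x)f(x)\,dx$.

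**Theorem 4.** *Under these alternatives, parts (a) and (b) of Theorem 3 hold without change. If $k_0>2$, then $M_n\xrightarrow{D}\mathcal M(\mathcal W+\zeta)$.*

### 2.4 Behavior under fixed alternatives

Now let $X$ be non-degenerate and not Weibull, with
$$\mathbb E(\log X)^2<\infty,\qquad\mathbb EX^m<\infty\quad\text{for all }m\in\mathbb N.\tag{2}$$
Standard M-estimation theory gives $\widehat\theta_n=(\lambda_0,k_0)+O_{\mathbb P}(n^{-1/2})$, where $(\lambda_0,k_0)$ is the unique solution of
$$\frac1{k_0}=\frac{\mathbb E[X^{k_0}\log X]}{\mathbb EX^{k_0}}-\mathbb E\log X,\qquad\lambda_0^{k_0}=\mathbb EX^{k_0}.\tag{3}$$
With $\tilde X=X/\lambda_0$, put
$$\Delta_0=\mathbb E\big[\tilde X(k_0\tilde X^{k_0}-k_0-1)\big],\qquad\Delta_\infty=\mathbb E\big[\tilde X^{-1}(k_0\tilde X^{k_0}-k_0+1)\big].$$

**Theorem 5.** *Suppose in addition that $\mathbb EX^{-1}<\infty$.*

*(a) If $k_0<1$, then $\Delta_\infty>0$, and for each $y>0$*
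$$p_n\big(y\,n^{1/(2-k_0)}/\lambda_0\big)\xrightarrow{\mathbb P}\mathbb P\Big(\sum_{i\ge1}\eta_iN_i^2\ge\bar w\Delta_\infty^2\,y^{k_0-2}\Big),$$
*where the $N_i$ are i.i.d. standard normal.*

*(b) If $k_0>1$ and $\Delta_0\Delta_\infty\ne0$, then $\sup_{c>0}p_n(c)\xrightarrow{\mathbb P}0$.*

The limit in (a) runs through $(0,1)$ as $y$ varies. For these alternatives, any $p$-value can thus be approached with a unit chosen before the data are seen. In case (b), the sample is rejected in all units at once.

### 2.5 Bootstrap procedure and consistency

The statistic $M_n$ is scale invariant. Let $H_{n,k}$ be its distribution function under $W(1,k)$, and reject $H_0$ if $H_{n,\widehat k_n}(M_n)\le\alpha$, where $\alpha\in(0,1)$. This rule does not require knowing which case of Theorem 3 applies.

**Theorem 6.** *The test has asymptotic level $\alpha$ under each Weibull law, and it is consistent against each non-degenerate alternative satisfying (2). Under the alternatives of Section 2.3, its power tends to $\alpha$ if $k_0\le2$. It tends to a limit greater than $\alpha$ if $k_0>2$ and $\zeta\ne0$.*

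## 3 Examples

We apply Theorem 5 to two families from the simulation study of [9].

**Lognormal laws.** For $LN(\mu,\sigma)$, equation (3) gives $k_0=1/\sigma$, and
$$\Delta_0=\Big(\frac{e^\sigma-1}\sigma-1\Big)\mathbb E\tilde X>0,\qquad\Delta_\infty=\Big(1-\frac{1-e^{-\sigma}}\sigma\Big)\mathbb E\tilde X^{-1}>0.$$
A large sample from $LN(0,0.8)$ is therefore rejected in every unit. A large sample from $LN(0,1.2)$ has a $p$-value close to $1$ in a suitable unit. Yet the second law arises from the first by a power transformation, which preserves $H_0$.

**Gamma laws.** For shape $a>1$, equation (3) reads $1/k_0=\int_a^{a+k_0}(\log\Gamma)''$. The integrand is strictly decreasing and has integral $1/x$ over $[x,x+1]$. It follows that $k_0>1$ and $a<k_0^2<a+k_0-1$. Hence
$$\Delta_0=\Big(\frac{k_0^2}a-1\Big)\mathbb E\tilde X>0,\qquad\Delta_\infty=\Big(1-\frac{k_0^2}{a+k_0-1}\Big)\mathbb E\tilde X^{-1}>0,$$
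and large samples are rejected in every unit.

## 4 Conclusions and outlook

The influence of the unit is governed by two thresholds. Large Weibull samples can be rejected at will exactly if $k\le2$. Large samples from the alternatives of Theorem 5 can be accepted at will if the fitted shape is below $1$. Minimizing the $p$-value over all tuning parameters and recalibrating removes the dependence on the unit, but it retains local power only for $k>2$.

These results are asymptotic, and the rates in Theorem 3 are slow. We have not carried out simulations, so the size of the effects in small samples remains to be assessed. Theorem 5 leaves open the cases $k_0=1$ and $\Delta_0\Delta_\infty=0$. It would also be interesting to know whether a penalty on extreme units restores local power for $k\le2$.

## A Proofs

By rescaling we assume $\lambda_0=1$, and we write $k=k_0$ and $\theta_0=(1,k)$. Let $F_\theta$ be the Weibull distribution function, $F=F_{\theta_0}$, and $\dot F=\nabla_\theta F_\theta|_{\theta_0}$. Under an admissible sequence we write $X_j=\lambda_nE_j^{1/k_n}$ with i.i.d. standard exponential $E_j$.

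Constants $C$, and those implicit in $\lesssim$, do not depend on the admissible sequence. Bounds are asserted for all large $n$, where "large" may depend on the sequence. Since $\sqrt n(\widehat\theta_n-\theta_0)$ is tight, any such bound on the law of $T_n(\cdot)$ applies to the bootstrap law with probability tending to one.

### A.1 Approximations that are uniform in the unit

Let $\|\cdot\|$ be the norm of $\mathbb H=L^2((0,\infty),t^2w(t)\,dt)$. The function $t\vee t^{-1}$ belongs to $\mathbb H$. With $U_n(s)=V_n(s)/s$, we have $T_n(c)=\|U_n(c\,\cdot)\|^2$. For $\theta=(\lambda',k')$ put
$$h_\theta(s,x)=k'\big((x/\lambda')^{k'}-1\big)\big(g(sx)-e^{-s}\big)+\varphi(sx),\qquad h=h_{\theta_0}.$$
The likelihood equation $\sum_j(X_j/\widehat\lambda_n)^{\widehat k_n}=n$ gives $U_n(s)=n^{-1/2}\sum_jh_{\widehat\theta_n}(s,X_j)$. By (1), $\int h_\theta(s,\cdot)\,dF_\theta=0$.

Let $D=x\,\partial/\partial x$. We have $g(y)\lesssim(1+y)^{-1}$, $\varphi(y)+|D\varphi(y)|\lesssim y\wedge y^{-1}$ and $|g(sx)-e^{-s}|\le s(1+x)$. For $\theta$ near $\theta_0$, these bounds yield
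$$|h_\theta|+|Dh_\theta|+|\nabla_\theta h_\theta|+|\nabla_\theta Dh_\theta|\lesssim b(s,x):=\frac{(s\wedge1)(1+x)^{k+3}}{1+sx}.\tag{4}$$
The product $sb(s,x)$ increases in $s$. For $\gamma\in[0,1]$ and $\sigma_\gamma(s)=s\wedge s^{-\gamma}$,
$$b(ct,x)\le(t\vee t^{-1})b(c,x),\qquad b(s,x)\le\sigma_\gamma(s)(1\vee x^{-\gamma})(1+x)^{k+3}.\tag{5}$$
For a function $a$ on $(0,\infty)$ define
$$\mathcal Ka(s)=-\int a(x)Dh(s,x)\frac{dx}x,\qquad[a]_s=\int|a(x)|\,b(s,x)\frac{dx}x,$$
$$|a|_\gamma=\int|a(x)|(1\vee x^{-\gamma})(1+x)^{k+3}\frac{dx}x.$$
Then
$$|\mathcal Ka(c)|+\|\mathcal Ka(c\,\cdot)\|\lesssim[a]_c\le\sigma_\gamma(c)|a|_\gamma.\tag{6}$$
We put $\beta=\min(k/2,1)$ and $\sigma=\sigma_\beta$. Note that $\|\sigma_\gamma(c\,\cdot)\|\lesssim\sigma_\gamma(c)$.

Let $\alpha_n$ be the uniform empirical process of the variables $1-e^{-E_j}$. By the Komlós–Major–Tusnády theorem [11], we may assume that
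$$\mathbb E\sup_{[0,1]}|\alpha_n-B^\circ|\lesssim n^{-1/2}\log n,$$
where $B^\circ(u)=B(u)-uB(1)$ and $B$ is a Wiener process on $[0,\infty)$ that depends on $n$.

Let $l$ be the score and $\mathcal I$ the Fisher information at $\theta_0$, and put
$$\ell_n=\frac{\mathcal I^{-1}}{\sqrt n}\sum_jl(E_j^{1/k})=-\mathcal I^{-1}\!\int\alpha_n(F(x))\,Dl(x)\frac{dx}x,$$
$$a_n=\alpha_n\circ F-\ell_n^\top\dot F,\qquad G_n=\mathcal Ka_n.$$
Define $\ell$, $a$ and $G$ in the same way with $B^\circ$ in place of $\alpha_n$. Then $sG(s)$ is a version of $\mathcal W(s)$.

**Lemma 7.** *(i) With probability $1-O(n^{-1/16})$, we have $\sup_{s>0}|U_n(s)-G_n(s)|/\sigma(s)\lesssim n^{-1/8}$.*

*(ii) If $k>2$, then $\sup_{c>0}\|(U_n-G)(c\,\cdot)\|/\sigma(c)\to0$ in probability. If $k\le2$, there is $m>0$ such that $c_n^+=(n/(\log n)^{2m+8})^{1/k}$ satisfies*
$$\mathbb P\Big(\sup_{c\le c_n^+}\|(U_n-G)(c\,\cdot)\|/\sigma(c)>(\log n)^{-2}\Big)\lesssim(\log n)^{-2}.\tag{7}$$

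*(iii) The process $Z_c=G(c\,\cdot)/\sigma(c)$ extends continuously, almost surely and in mean, to $c\in[0,\infty)$. If $k>2$, it extends to $c\in[0,\infty]$. Each $Z_c$ is a nonzero centered Gaussian element of $\mathbb H$.*

*Proof.* (i) With probability $1-O(1/n)$,
$$|\ell_n|\le n^{1/16},\qquad|\sqrt n(\widehat\theta_n-\theta_n)-\ell_n|\le n^{-1/4}.\tag{8}$$
Indeed, $\widehat\theta_n=(\lambda_n\tilde\lambda^{1/k_n},k_n\tilde k)$, where $(\tilde\lambda,\tilde k)$ is the estimator based on the $E_j$. The log-likelihood is concave in $(k',k'\log\lambda')$, and its derivatives have local envelopes with all moments finite. Taylor's formula and Markov's inequality with high moments therefore give (8).

Near $\theta_0$, the function $F_\theta(1-F_\theta)$ and the first two $\theta$-derivatives of $F_\theta$ are $\lesssim\omega(x):=x^{0.9k}\exp(-x^{k/2})$. Moreover, $|\omega^{5/8}|_\beta<\infty$. From
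$$\mathbb E|\alpha_n(u)-\alpha_n(v)|\le\min\big(|u-v|^{1/2},2\sqrt n|u-v|\big)\le2n^{1/8}|u-v|^{5/8}\tag{9}$$
we obtain $\mathbb E|\alpha_n\circ F|_\beta\lesssim n^{1/8}$ and $\mathbb E|\alpha_n\circ F_{\theta_n}-\alpha_n\circ F|_\beta=o(n^{-3/16})$. The second bound uses dominated convergence, since the minimum in (9) is $O(n^{-1/4})$ for fixed $x$.

Let $\widehat a_n=\alpha_n\circ F_{\theta_n}-\sqrt n(F_{\widehat\theta_n}-F_{\theta_n})$. On the event (8),
$$|\sqrt n(F_{\widehat\theta_n}-F_{\theta_n})-\ell_n^\top\dot F|\lesssim n^{-1/4}\omega.$$
Thus $|\widehat a_n-a_n|_\beta\le n^{-1/8}$ and $|\widehat a_n|_\beta\le n^{1/4}$ with probability $1-O(n^{-1/16})$. Integration by parts gives $U_n(s)=-\int\widehat a_n(x)Dh_{\widehat\theta_n}(s,x)\,dx/x$. By (4) and (5),
$$|U_n(s)-G_n(s)|/\sigma(s)\lesssim|\widehat a_n-a_n|_\beta+|\widehat\theta_n-\theta_0|\,|\widehat a_n|_\beta\lesssim n^{-1/8}.$$

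(ii) We have $\mathbb E|(\alpha_n-B^\circ)\circ F|\lesssim\min\big(n^{-1/2}\log n,\sqrt{F(1-F)}\big)$ and $|Dl(x)|\lesssim(1+x)^{k+1}$. Integration gives $\mathbb E|a_n-a|_0\lesssim n^{-1/2}(\log n)^m$ for some $m$. If $k\le2$ and $c\le c_n^+$, then $\sigma_0(c)/\sigma(c)\le(c_n^+)^{k/2}$. Now (6), Markov's inequality and (i) give (7). If $k>2$, dominated convergence gives $\mathbb E|a_n-a|_1\to0$, and we again apply (6) and (i).

(iii) Let $\mathcal Aq=k(x^k-1)q-Dq$. Then $h(s,\cdot)=\mathcal A(g(s\,\cdot)-e^{-s})$, and the scores span the same space as $\mathcal A1$ and $\mathcal A\log x$. Further, $h(s,\cdot)/s\to\mathcal A(1-x/2)$ as $s\to0$, and $sh(s,\cdot)\to\mathcal A(1/x)$ as $s\to\infty$. These limits persist after applying $D$. The extensions now follow from (4), (5) and dominated convergence.

The null space of $\mathcal A$ is spanned by $x^{-k}e^{x^k}$. Hence neither $h(s,\cdot)$ nor its two limits lie in the span of the scores, and their residuals have positive variance. ∎

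### A.2 Extremes of a stationary process

Let $k<2$ and $\Lambda(v)=\sqrt k\,e^{kv/2}\varphi(e^v\,\cdot)\in\mathbb H$. Then
$$A(u,v)=\langle\Lambda(u),\Lambda(v)\rangle,\qquad\|\Lambda^{(j)}(v)\|\le C_je^{-(1-k/2)|v|},\quad j\ge0.\tag{10}$$
For a two-sided Wiener process $B_1$, the process $\xi_\tau=\int\Lambda(\tau+v)\,dB_1(v)$ is smooth, stationary and ergodic. The variable $\|\xi_0\|^2$ has the law of $\sum_i\eta_iN_i^2$.

Extremes of such norms were studied by Albin [1]. To identify the constant we give a direct proof, which follows the method of Pickands [14].

**Lemma 8.** *Let $\chi_\tau=\|\xi_\tau\|/\sqrt{\eta_1}$ and $Q(u)=\mathbb P(\chi_0\ge u)$. Then $ue^{u^2/2}Q(u)$ has a positive finite limit as $u\to\infty$. If $u,L\to\infty$ and $L\sqrt{\rho/(2\pi)}\,uQ(u)\to x\in(0,\infty)$, then $\mathbb P(\sup_{[0,L]}\chi\le u)\to e^{-x}$.*

*Proof.* We normalize so that $\eta_1=1$.

*Step 1: short intervals.* Write $\xi_\tau=N\mu_\tau+\xi^\perp_\tau$, where $N=\int e_1\,dB_1$ and $\mu_\tau=\int\Lambda(v)e_1(v-\tau)\,dv$. Then $N$ is independent of $\xi^\perp$, and
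$$\langle\mu_0,\xi_0^\perp\rangle=0,\qquad\|\mu_\tau\|\le1,\qquad\|\mu_\tau\|^2=1-\rho\tau^2+O(|\tau|^3).$$
Let $\Xi$ be the $C^2$-norm of $\xi^\perp$ on $[-1,1]$; it has Gaussian tails. Since $\eta_2<1$, we have $\mathbb E\exp(q\|\xi_0^\perp\|^2/2)<\infty$ for some $q>1$. For suitable $C$ and $\varepsilon$, the event
$$\Omega_u=\{|N|+\Xi\le Cu,\ \|\xi_0^\perp\|^2\le(1-\varepsilon)u^2\}$$
thus has probability $1-o(u^{-1}e^{-u^2/2})$.

By symmetry we may condition on $N>0$. Given $\xi^\perp$, the variable $y=(\chi_0^2-u^2)/2$ has density
$$\sqrt{2/\pi}\,N^{-1}\exp\big(-u^2/2+\|\xi_0^\perp\|^2/2-y\big),\qquad N^2=u^2+2y-\|\xi_0^\perp\|^2.$$
Put $Y=\frac d{d\tau}\langle\mu_\tau,\xi_\tau^\perp\rangle|_{\tau=0}$. For fixed $y$ and $\xi^\perp$, Taylor's formula gives
$$(\chi_{v/u}^2-u^2)/2=y+vY-\rho v^2/2+o(1)\qquad\text{uniformly in }|v|\le u^{1/4}.$$

On $\Omega_u$ we have $\sup_{[0,1/u]}\chi^2\le\chi_0^2+C\Xi$. If also $\sup_{[0,1/u]}\chi>u$, then $y\ge-C\Xi$ and $N^2\ge\varepsilon u^2/2$. Dominated convergence therefore applies to subevents of $\{\sup_{[0,1/u]}\chi>u\}$. The majorant is $\exp(\|\xi_0^\perp\|^2/2-y)1\{y\ge-C\Xi\}$, which is integrable by Hölder's inequality.

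The event $\{y>0\}$ gives the assertion on $Q$. Let $\tilde{\mathbb E}$ denote expectation after tilting by $\exp(\|\xi_0^\perp\|^2/2)$. Under this law $Y$ is centered normal. Stationarity gives
$$1=\mathbb P(\chi_{1/u}>u)/Q(u)\to\tilde{\mathbb E}e^{Y-\rho/2},$$
so its variance is $\rho$. Consequently,
$$\frac{\mathbb P(\chi_0\le u<\sup_{[0,1/u]}\chi)}{Q(u)}\to\tilde{\mathbb E}\exp\Big(\max_{0\le v\le1}\big(vY-\rho v^2/2\big)\Big)-1=\sqrt{\frac\rho{2\pi}}.\tag{11}$$
A concave parabola that is negative at $0$ and positive somewhere in $(0,1]$ is increasing on $(-\infty,0]$. Hence (11) remains true with $\chi_0$ replaced by $\sup_{[-u^{-3/4},0]}\chi$.

*Step 2: distant points.* The covariance operator of $(\xi_0,\xi_\tau)$ has the same nonzero eigenvalues as the sum of $A$ and its translate by $\tau$. Since $A\le\eta_2\,\mathrm{Id}+(1-\eta_2)e_1\otimes e_1$, the largest is at most
$$2\eta_2+(1-\eta_2)\Big(1+\Big|\int e_1(v)e_1(v-\tau)\,dv\Big|\Big)\le2-\varepsilon(\tau^2\wedge1)$$
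for some $\varepsilon>0$. Here we used that the integral is the characteristic function of an absolutely continuous law.

For $|\tau|\ge u^{-3/4}$, apply Markov's inequality to $\exp(z(\chi_0^2+\chi_\tau^2)/2)$ with $z=1/2+\varepsilon u^{-3/2}/8$. This gives
$$\mathbb P(\chi_0\wedge\chi_\tau\ge u-1/u)\le u^C\exp(-u^2/2-\sqrt u/C).$$
Outside an event of probability $o(Q(u))$, we have $\|\xi'\|\le u^2$ on $[-2u^4,1]$. A union bound over a grid of mesh $u^{-3}$ now shows that (11) holds with $\chi_0$ replaced by $\sup_{[-2u^4,0]}\chi$. Decomposing according to the first interval of length $1/u$ in which $u$ is exceeded, we get
$$\mathbb P\Big(\sup_{[0,r]}\chi>u\Big)=(1+o(1))\,r\sqrt{\rho/(2\pi)}\,uQ(u)\qquad\text{uniformly in }1\le r\le2u^4.\tag{12}$$

*Step 3: blocks.* Multiply $\Lambda$ by a smooth cutoff that equals $1$ on $[-u^3,u^3]$ and vanishes outside $[-2u^3,2u^3]$. By (10) and $L\le e^{u^2}$, this changes $\chi$ by at most $u^{-2}$ on $[0,L]$, outside an event of probability $o(Q(u))$.

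Split $[0,L]$ into blocks of length $u^4$, separated by gaps of length $4u^3$. The modified process is independent across blocks. By (12), an exceedance in some gap has probability $O(1/u)$. Applying (12) to the blocks at the levels $u\pm2u^{-2}$ completes the proof. ∎

### A.3 Proof of Theorem 3

For $k\le2$ we shall choose a normalization $d(c)$ and write $t_n(c)=T_n(c)^{1/2}/d(c)$. Put $\delta_n=\nu_n^{-5/4}$ and $z_n=(\log\nu_n)^{1/3}$. We use two observations.

First, let $\chi$ be a stationary process with marginal tail function $Q$. Suppose that, for a set $\mathcal C_n$ of units and a time change $\tau(c)$,
$$\mathbb P\Big(\sup_{c\in\mathcal C_n}|t_n(c)-\chi_{\tau(c)}|>\delta_n\Big)\le\delta_n.\tag{13}$$
Applying this to both the sample and the bootstrap sample shows that, with probability tending to one,
$$Q(\chi_{\tau(c)}+2\delta_n)-\delta_n\le p_n(c)\le Q(\chi_{\tau(c)}-2\delta_n)+\delta_n\qquad\text{for all }c\in\mathcal C_n.\tag{14}$$

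Second, call a range of units *negligible* if the infimum of $\nu_np_n(c)$ over it tends to infinity in probability. Since $z_n^2=o(\log\nu_n)$, it suffices that on this range
$$\mathbb P\big(\sup_ct_n(c)\le z_n\big)\to1\qquad\text{and}\qquad\inf_c\mathbb P(t_n(c)\ge z_n)\ge e^{-Cz_n^2}.\tag{15}$$

#### Part (a)

Let $d(c)=\sqrt{\eta_1}\,\sigma(c)$. Fix $\gamma\in(k/2,k\wedge1)$, and define $c_n^-$ by $(c_n^-)^{\gamma-k/2}=(\log n)^4$.

*Step 1: the range $\mathcal C_n=[c_n^-,c_n^+]$.* With $\psi=\varphi-kg$, we have
$$Dh(s,x)=(D\psi)(sx)+x^k\big[k^2(g(sx)-e^{-s})-k\varphi(sx)\big].$$
Define
$$G^\circ(s)=-\int_0^\infty B(x^k)(D\psi)(sx)\frac{dx}x=\int_0^\infty\psi(sx)\,dB(x^k).$$
For $x\le1$ we have $\mathbb E|a(x)-B(x^k)|\lesssim x^k(1+|\log x|)$. If $x\le1\le s$, the square bracket is $\lesssim(sx)^{-\gamma}$. Also $|D\psi(y)|\lesssim1\wedge y^{-\gamma}$. Splitting the integrals at $x=1$ and using $k/2<\gamma<k$, we obtain
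$$|G(s)-G^\circ(s)|\le Rs^{-\gamma}\quad\text{for all }s>0,\qquad\mathbb ER<\infty.\tag{16}$$
For $s\le1$, one bounds $G$ and $G^\circ$ separately.

Since $\psi=-(D+k)g$,
$$x^k\big(\psi(sx)\psi(tx)-\varphi(sx)\varphi(tx)\big)=kD\big(x^kg(sx)g(tx)\big).$$
As $k<2$, the right side integrates to zero against $dx/x$. Hence $G^\circ$ has covariance $\int\varphi(sx)\varphi(tx)\,d(x^k)$, and $e^{k\tau/2}G^\circ(e^\tau\cdot)$ is a version of $\xi_\tau$. Now (7) and (16) give (13) with $\tau(c)=\log c$.

The time interval has length $L=(1+o(1))k^{-1}\log n$. If $Q(u_n)=x/\nu_n$, then $u_n=(1+o(1))\sqrt{2\log\log n}$, and so $L\sqrt{\rho/(2\pi)}\,u_nQ(u_n)\to x$. Lemma 8 and (14) yield
$$\mathbb P\Big(\nu_n\inf_{c\in\mathcal C_n}p_n(c)>x\Big)\to e^{-x}.\tag{17}$$

*Step 2: for fixed $K$, the ranges $(0,c_n^-]$ and $[c_n^+,Kn^{1/k}]$ are negligible.* Constants may now depend on $K$. With $v=u(1-u)$ we have $\mathbb E\alpha_n(u)^4\le3v^2+v/n$. Minkowski's inequality gives
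$$\big(\mathbb E[a_n]_c^4\big)^{1/4}\lesssim c^{-k/2}+n^{-1/4}c^{-k/4}\lesssim\sigma(c),\qquad1\le c\le Kn^{1/k}.\tag{18}$$
For $c\le1$ we use $[a_n]_c/\sigma(c)\le|a_n|_0=O_{\mathbb P}(1)$. The rest of the two ranges is covered by $O(\log\log n)$ dyadic intervals. On each of them, $[a_n]_c/\sigma(c)$ varies by a bounded factor. Hence $\sup t_n(c)=O_{\mathbb P}((\log\log n)^{1/4})$, which proves the first part of (15).

The function $c\mapsto\sup_{\|q\|=1}\mathbb E|\langle G(c\,\cdot),q\rangle|/d(c)$ is continuous and positive. It has positive limits at $0$ and $\infty$, by Lemma 7(iii) and (16). A one-dimensional Gaussian tail bound and (7) give the second part of (15) for $c\le c_n^-$.

For $c\in[c_n^+,Kn^{1/k}]$ we change the measure. Let $y_c(x)=-\langle h(c\,\cdot,x),1\rangle/\|1\|$. Under $F$, it has mean zero and second moment $\lesssim\mathbb E[\alpha_n\circ F]_c^2\lesssim c^{-k}$. Since $\psi(0+)=-k$, there is $x_0>0$ such that $1/C\le y_c\le C$ on $I_c=(0,x_0/c]$ for all large $c$.

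Put $\pi_c=F(x_0/c)$, which is of exact order $c^{-k}$, and $\vartheta=C_1z_n/\sqrt{n\pi_c}$. Give the variables $E_j^{1/k}$ the density $1+\vartheta(1_{I_c}-\pi_c)$ with respect to $F$. Then $n^{-1/2}\sum_jy_c(E_j^{1/k})$ has mean at least $C_1z_n\sqrt{\pi_c}/C$ and variance $\lesssim(1+C_1z_n)\pi_c$. For large $C_1$, it exceeds $2z_nd(c)$ with probability at least $1/2$.

The likelihood ratio has second moment at most $\exp(C_1^2z_n^2)$. By the Cauchy–Schwarz inequality, the same event has original probability at least $\frac14\exp(-C_1^2z_n^2)$. Finally,
$$G_n(c\,\cdot)=n^{-1/2}\sum_jh(c\,\cdot,E_j^{1/k})-\ell_n^\top\mathcal K\dot F(c\,\cdot).$$
The last term has norm $\lesssim|\ell_n|c^{-\gamma}$, which is at most $d(c)$ outside an event of polynomially small probability. Together with Lemma 7(i), this proves (15).

*Step 3: the range $c\ge Kn^{1/k}$.* It remains to show that for each $\varepsilon>0$ there are $K,q>0$ with
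$$\liminf_{n\to\infty}\mathbb P\Big(\inf_{c\ge Kn^{1/k}}p_n(c)\ge q\Big)\ge1-\varepsilon.\tag{19}$$
Put $x_j=n^{1/k}X_j$ and $Y_j=(X_j/\widehat\lambda_n)^{\widehat k_n}$. Then $\sqrt n\,sU_n(sn^{1/k})=S_n-\Phi_n(s)$, where
$$S_n=\sum_j\frac{\widehat k_nY_j+1-\widehat k_n}{x_j},\qquad\Phi_n(s)=\sum_j\Big(\frac{\widehat k_nY_j+1-\widehat k_n}{x_j}+s\Big)e^{-sx_j}.$$
Lemma 7(i), (18) and the monotonicity of $sb(s,x)$ give $\sup_{s\le1}|S_n-\Phi_n(s)|=O_{\mathbb P}(1)$.

Uniformly in $j$, we have $x_j=(1+o_{\mathbb P}(1))(nE_j)^{1/k}$. Hence $1/x_{(1)}$ and $\sum_j(1+x_j)^{k+1}e^{-x_j/2}$ are tight, where $x_{(1)}=\min_jx_j$. Moreover, $Y_j\le n^{-1/2}(1+x_j)^{k+1}$ for all $j$ with probability tending to one. It follows that, uniformly in $s\ge1$,
$$\Phi_n(s)=\sum_j\Big(\frac{1-k}{x_j}+s\Big)e^{-sx_j}+o_{\mathbb P}(1)e^{-sx_{(1)}/2}=O_{\mathbb P}(1)\,se^{-sx_{(1)}/2}.\tag{20}$$
In particular, $S_n$ is tight. For $y\ge1$,
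$$ny^2T_n(yn^{1/k})=\bar wS_n^2+\frac{J_n(y)}y,\qquad J_n(y)=\int_0^\infty\big(\Phi_n^2-2S_n\Phi_n\big)(s)\,w(s/y)\,ds,\tag{21}$$
and $\bar J_n=\sup_{y\ge1}|J_n(y)|$ is tight. Choose $C_0$ such that $\mathbb P(\bar wS_n^2+\bar J_n\le C_0)\ge1-\varepsilon$.

*The case $k\ne1$.* Taking $s=1$ gives
$$S_n=\sqrt n\,G_n(n^{1/k})+\sum_je^{-x_j}+(1-k)\sum_j\frac{e^{-x_j}}{x_j}+o_{\mathbb P}(1).$$
The first term is bounded in $L^2$ by (18). With probability tending to one, the second is at most $\sum_j\exp(-(nE_j)^{1/k}/2)$, which is also bounded in $L^2$. If $x_{(1)}\le\delta\le1/2$, the third has modulus at least $|1-k|/(2\delta)$. By Chebyshev's inequality,
$$\mathbb P\big(|S_n|\ge|1-k|/(4\delta)\big)\ge1-e^{-\delta^k}-C\delta^2-o(1).$$
Since $k<2$, the right side has a positive limit for all small $\delta$. Thus $\mathbb P(\bar wS_n^2\ge C_0+1)\ge2q$ for some $q>0$. Choose $K\ge1$ with $\mathbb P(\bar J_n>K)\le q$. Then (21) is at least $C_0$ for all $y\ge K$ with probability at least $q$. Applying this to the bootstrap sample proves (19).

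*The case $k=1$.* Here $S_n$ is asymptotically constant, so we make both terms of (21) exceed their observed values. We have
$$S_n=(1-\widehat k_n)\frac1n\sum_jX_j^{-1}+\widehat k_n\widehat\lambda_n^{-\widehat k_n}\frac1n\sum_jX_j^{\widehat k_n-1}.$$
Under $\theta_0$, Feller's weak law gives $n^{-1}\sum_jX_j^{-1}=(1+o_{\mathbb P}(1))\log n$, and the second summand is $1+O_{\mathbb P}(n^{-1/2})$. Admissible sequences are contiguous to $\theta_0$, so along each of them
$$S_n=1-(\widehat k_n-1)\log n+o_{\mathbb P}(n^{-1/2}\log n).\tag{22}$$
Consider the event
$$\mathcal E_n=\Big\{\widehat k_n\le k_n(1-n^{-1/2}),\quad\delta\le nE_{(1)}\le2\delta,\quad\sum_{j\ge2}(nE_{(j)})^{-2}\le\delta^{-2}\Big\}.$$
Given $nE_{(1)}\in[\delta,2\delta]$, the remaining observations are i.i.d., and their score has mean $O(n^{-1}\log n)$. Hence $\ell_n$ keeps its normal limit. For small $\delta$, the first two conditions therefore have joint probability at least $\delta/C$.

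By Rényi's representation, $nE_{(j)}$ dominates a sum of $j$ independent standard exponentials. Thus
$$\mathbb E\Big(\sum_{j\ge2}(nE_{(j)})^{-2}\Big)^{3/4}\le\sum_{j\ge2}\frac{\Gamma(j-3/2)}{\Gamma(j)}<\infty.$$
It follows that $\mathbb P(\mathcal E_n)\ge\delta/C-C\delta^{3/2}=:2q$, which is positive for small $\delta$.

On $\mathcal E_n$, up to probability $o(1)$, relation (20) gives $\Phi_n\ge e^{-7}/\delta$ on $[1/\delta,2/\delta]$ and $\int_1^\infty|\Phi_n|\lesssim\delta^{-2}$. On $(0,1)$ we use $\Phi_n^2-2S_n\Phi_n\ge-S_n^2$. Since $S_n\to1$ in probability and $\min_{[0,1]}w>0$, we obtain
$$J_n(y)\ge\delta^{-3}/C-C\delta^{-2}\ge C_0\qquad\text{for all }y\ge K:=2/\delta,$$
provided $\delta$ is small.

Now apply this to the bootstrap sample, whose true shape is $\widehat k_n$. On $\mathcal E_n^*$, relation (22) for both samples gives $S_n^*\ge S_n>0$, up to probability $o(1)$. If $\bar J_n\le C_0$, we also have $J_n^*(y)\ge J_n(y)$ for $y\ge K$. By (21), this proves (19).

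Part (a) follows from (17), Step 2 and (19).

#### Part (b)

Let $k=2$. Put
$$v(c)=1\vee2\log(c\wedge c_n^+),\qquad d(c)=\sigma(c)\sqrt{\bar w\,v(c)},$$
and define $c_n^-$ by $v(c_n^-)=(\log\log n)^{16}$. We have
$$sh(s,x)=(2x-x^{-1})(1-e^{-sx})-se^{-sx}-2(x^2-1)se^{-s},$$
so $|\partial_s(sDh(s,x))|\lesssim(1+x)^5(1+sx)^{-3}$. Integration from $s$ to $\infty$ gives
$$|sDh(s,x)-2x-x^{-1}|\lesssim(1+x)^5x^{-1}(1+sx)^{-2}.\tag{23}$$

*Step 1: large units.* For $c\ge c_n^+$, relation (23) yields
$$|ctG_n(ct)-c_n^+tG_n(c_n^+t)|\lesssim(1\vee t^{-1/4})\int\frac{|a_n(x)|(1+x)^5}{x^2(1+c_n^+x)^{1/4}}\,dx.$$
For $x\le1$, relation (9) gives $\mathbb E|a_n(x)|\lesssim\min(x,\sqrt n\,x^2)+x^2(1+|\log x|)$. The integral therefore has mean $\lesssim\log(\sqrt n/c_n^+)\lesssim\log\log n$. Since $v(c_n^+)$ is of order $\log n$, Lemma 7(i) implies
$$\mathbb P\Big(\sup_{c\ge c_n^+}|t_n(c)-t_n(c_n^+)|>(\log n)^{-1/4}\Big)\lesssim(\log n)^{-1/5}.\tag{24}$$

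*Step 2: a Brownian approximation.* The formula $B_2(2\log s)=-\int_{1/s}^1x^{-1}\,dB(x^2)$, $s\ge1$, defines a Wiener process $B_2$. Below, $R$ denotes integrable random variables whose laws do not depend on $n$.

The function $a(x)-B(x^2)1\{x\le1\}$ has integrable $|\cdot|_1$-norm. Use (4) on $(0,1/s]$ and (23) on $(1/s,1]$, and integrate by parts. For $s\ge1$ this gives
$$|sG(s)-B_2(2\log s)|\lesssim R+s|B(s^{-2})|+\int_0^\infty\frac{s|B(x^2)|}{(1+sx)^3}\frac{dx}x.$$
By Brownian scaling, the last two terms are stationary in $\log s$. Their suprema over unit intervals have finite eighth moments, so they are at most $R(1+\log s)^{1/4}$. The same reasoning bounds the oscillation of $B_2$ on $[j,j+1]$ by $R(1+j)^{1/4}$. Also $|sG(s)|\le R$ for $s\le1$. Hence
$$|ctG(ct)-B_2(2\log c)|\le R(1+|\log t|)^2(1+\log c)^{1/4},\qquad c\ge1,\ t>0.\tag{25}$$

*Step 3: conclusion.* Relations (7), (24) and (25) give (13) with
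$$\mathcal C_n=[c_n^-,\infty),\qquad\tau(c)=\log v(c),\qquad\chi_\tau=e^{-\tau/2}|B_2(e^\tau)|.$$
For this process, the theorem of Darling and Erdős [8] (see [7, Theorem 1.9.1]) states that $\mathbb P(\sup_{[0,L]}\chi\le u)\to e^{-x}$ whenever $u,L\to\infty$ and $Lu^2Q(u)/2\to x$. Here $L=(1+o(1))\log\log n$. If $Q(u_n)=x/\nu_n$, then $u_n^2/2=(1+o(1))\log\log\log n$. Thus (17) holds.

By (7) and (25),
$$\sup_{c\le c_n^-}t_n(c)\le O_{\mathbb P}(1)+\sup_{[0,\tau(c_n^-)]}\chi=O_{\mathbb P}\big((\log\nu_n)^{1/4}\big).$$
The second part of (15) follows from the Gaussian argument in Step 2 of part (a), with (25) in place of (16). So $(0,c_n^-]$ is negligible, which proves (b).

#### Part (c)

By Lemma 7(iii), $Z$ is a centered Gaussian element of $C([0,\infty],\mathbb H)$. The function $\bar Q_c(u)=\mathbb P(\|Z_c\|\ge u)$ is strictly decreasing in $u$ and jointly continuous on the compact set $[0,\infty]^2$. Lemma 7(ii), applied to both samples, gives
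$$\sup_{c>0}|p_n(c)-\bar Q_c(\|Z_c\|)|\xrightarrow{\mathbb P}0.$$
Hence $M_n$ converges in distribution to $\min_{c\in[0,\infty]}\bar Q_c(\|Z_c\|)=\mathcal M(\mathcal W)$, which lies in $(0,1)$ almost surely.

This minimum equals a given $r\in(0,1)$ only if $\max_c\|Z_c\|/\bar Q_c^{-1}(r)=1$. The norm of a nonzero centered Gaussian element of a separable Banach space has no atoms [18], so this event has probability zero. ∎

### A.4 Proof of Theorem 1

Part (b) follows from Theorem 3(c). For (a), choose $0<u_1<u_2$ with $Q([u_1,u_2])\subset I$. For each $k\le2$, the process $\chi$ is ergodic and $\mathbb P(\chi_0\in[u_1,u_2])>0$. With probability tending to one, it visits $[u_1,u_2]$ during $\tau(\mathcal C_n)$. Now apply (14). ∎

### A.5 Proof of Theorem 4

We use the coupling of Section A.1 with $\theta_n=\theta_0$. Approximating $\kappa\circ F^{-1}$ in $L^2$ by step functions shows that the likelihood ratio equals
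$$\exp\Big(\int_0^1\kappa\circ F^{-1}\,dB-\frac12\int\kappa^2\,dF\Big)+o_{\mathbb P}(1).$$
Both the likelihood ratio and the exponential have mean one, and the law of the latter is fixed. The error therefore tends to zero in $L^1$.

Section A.3 encloses the events that determine the limit law of $M_n$ between events that depend only on $B$, up to probability $o(1)$. By the Cameron–Martin theorem, it suffices to add to $B$ the drift $\int_0^{u\wedge1}\kappa\circ F^{-1}$, which is $O(u\wedge1)$.

For $k<2$, the drift changes $G^\circ(s)$ by $O(s^{-\gamma})$. For $k=2$, it changes $B_2$ by $O(1)$. In both cases $\chi$ changes by $o(\delta_n)$ on $\tau(\mathcal C_n)$, so the limit is unaffected. For $k>2$, the drift changes $\mathcal W$ to $\mathcal W+\zeta$. ∎

### A.6 Proof of Theorem 5

The function $h(s,x)/\sigma_1(s)$ extends continuously to $s\in[0,\infty]$. By (4) and (5), this function and its $\theta$-gradient have the integrable envelope $C(1\vee x^{-1})(1+x)^{k+3}$. The uniform law of large numbers gives
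$$\sup_{c>0}\Big|\frac{T_n(c)^{1/2}}{\sqrt n\,\sigma_1(c)}-m(c)\Big|\xrightarrow{\mathbb P}0,\qquad m(c)=\frac{\|\mathbb Eh(c\,\cdot,X)\|}{\sigma_1(c)}.\tag{26}$$
The function $m$ is continuous on $[0,\infty]$, and it is positive on $(0,\infty)$ by (1). Its boundary values are
$$m(0)^2=\tfrac14\Delta_0^2\int t^4w(t)\,dt,\qquad m(\infty)^2=\bar w\Delta_\infty^2.$$

(a) For $k<1$ the integrand of $\Delta_\infty$ is positive. Let $c=yn^{1/(2-k)}$. By (26), $c^kT_n(c)\to\bar w\Delta_\infty^2y^{k-2}$ in probability. Since $1/(2-k)<1/k$, we have $c\in[c_n^-,c_n^+]$ for large $n$. By (13), the bootstrap law of $c^kT_n^*(c)$ converges in probability to the continuous law of $\sum_i\eta_iN_i^2$.

(b) Here $\inf m>0$. Since $k>1$, the law $W(1,k)$ has a finite inverse moment. Thus (26) holds under this law with $m=0$, and by contiguity along each admissible sequence. Comparing the sample with the bootstrap sample proves the claim. ∎

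### A.7 Proof of Theorem 6

Put $\nu_n=1$ if $k>2$, and let $H$ be the continuous limit distribution function in Theorem 3. In each setting considered, $\widehat k_n=k+O_{\mathbb P}(n^{-1/2})$. Theorem 3 and Pólya's theorem give
$$H_{n,\widehat k_n}(M_n)=H(\nu_nM_n)+o_{\mathbb P}(1).$$
This proves the assertion on the level. With Theorem 4, it also proves the assertion on local power for $k\le2$.

Under (2), the characterization (1) and [9, Theorem 8] show that $\liminf T_n(1)/n$ is almost surely at least a positive constant. Along admissible sequences, Lemma 7(i) and $\mathbb E\|G_n\|\lesssim1$ give $\mathbb P(T_n(1)\ge\varepsilon n)=O(n^{-1/16})$ for each $\varepsilon>0$. Hence $\nu_nM_n\le\nu_np_n(1)\to0$ in probability, which proves consistency.

Finally, let $k>2$ and $\zeta\ne0$. The drift of Section A.5 shifts $Z$ by a nonzero element $z$ of its Cameron–Martin space. Up to a null set, the limiting acceptance region is the bounded, convex and symmetric set
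$$\mathcal D=\{f:\|f_c\|\le\bar Q_c^{-1}(H^{-1}(\alpha))\text{ for all }c\in[0,\infty]\}.$$
The function $r\mapsto\mathbb P(Z+rz\in\mathcal D)$ is even and log-concave, and it tends to zero as $r\to\infty$. By the Cameron–Martin formula it is real analytic, so it is strictly decreasing on $[0,\infty)$. Its value at $r=1$ is therefore less than its value $1-\alpha$ at $r=0$. ∎

## References

[1] J. M. P. Albin. Extremes and crossings for differentiable stationary processes with application to Gaussian processes in $\mathbb R^m$ and Hilbert space. *Stochastic Process. Appl.* 42, 1992.

[2] J. S. Allison and L. Santana. On a data-dependent choice of the tuning parameter appearing in certain goodness-of-fit tests. *J. Stat. Comput. Simul.* 85, 2015.

[3] J.-M. Azaïs, É. Gassiat and C. Mercadier. Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli* 12, 2006.

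[4] L. Baringhaus, N. Gürtler and N. Henze. Weighted integral test statistics and components of smooth tests of fit. *Aust. N. Z. J. Stat.* 42, 2000.

[5] R. H. Berk and D. H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* 47, 1979.

[6] D. Bhati, B. Ebner and S. Khandelwal. Testing the Pareto law through a Stein-Laplace characterization. arXiv:2611.22932, 2026.

[7] M. Csörgő and P. Révész. *Strong Approximations in Probability and Statistics.* Academic Press, 1981.

[8] D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 1956.

[9] B. Ebner, A. Fischer, N. Henze and C. Mayer. Weibull or not Weibull? arXiv:2206.06643, 2022.

[10] V. Gontscharuk and H. Finner. Asymptotics of goodness-of-fit tests based on minimum p-value statistics. *Comm. Statist. Theory Methods* 46, 2017.

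[11] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[12] X. Liu, C. Pasarica and Y. Shao. Testing homogeneity in gamma mixture models. *Scand. J. Statist.* 30, 2003.

[13] A. Moscovich, B. Nadler and C. Spiegelman. On the exact Berk–Jones statistics and their p-value calculation. *Electron. J. Stat.* 10, 2016.

[14] J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145, 1969.

[15] A. Schrab, B. Guedj and A. Gretton. KSD aggregated goodness-of-fit test. *Advances in Neural Information Processing Systems* 35, 2022.

[16] R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 1985.

[17] C. Tenreiro. On the automatic selection of the tuning parameter appearing in certain families of goodness-of-fit tests. *J. Stat. Comput. Simul.* 89, 2019.

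[18] B. S. Tsirelson. The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 1975.
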